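\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\HHH}{\boldsymbol{\mathcal{H}}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\ID}{\mathcal{I}_{\mathcal{D}}}
\newcommand{\inner}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\title{A short convergence proof for projective splitting\\
with proximal-Newton steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the weak convergence theorem of
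Marques Alves for projective splitting with backward, half-forward and
proximal-Newton steps. A scalar identity shows that the stepsize test for
the Newton steps implies the usual first-order stepsize condition, with a
Lipschitz constant that is affine in the length of the step. All blocks can
then be treated together, and one Fej\'er inequality forces the residuals to
zero. No a priori bounds on the stepsizes, the auxiliary points or the
gradients of the separators are needed. The theorem is obtained in arbitrary
real Hilbert spaces and under its original assumptions.
\end{abstract}

\section{Introduction}\label{sec:int}

This paper concerns the monotone inclusion
\begin{equation}\label{eq:prob}
0\in\sum_{i=1}^n G_i^*T_i(G_iz),\qquad T_i:=A_i+B_i+C_i+D_i,
\end{equation}
in which the $G_i$ are bounded linear operators and $G_n=I$. The four
summands of $T_i$ are monotone and, in this order, maximal, Lipschitz
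continuous, cocoercive and smooth. Marques Alves \cite{alves} introduced a
projective splitting (PS) algorithm for \eqref{eq:prob} that evaluates $B_i$
and $C_i$ explicitly and places a linearization of $D_i$ inside the
resolvent of $A_i$. The main result of that work,
\cite[Theorem 4.7]{alves}, is the weak convergence of the iterates. Our
purpose is to prove it more simply.

\head{The extended-solution set.}
To a point $p=(z,w_1,\dots,w_{n-1})$ we always attach the vector
\begin{equation}\label{eq:wn}
w_n:=-\sum_{i=1}^{n-1}G_i^*w_i,\qquad\text{so that}\qquad
\sum_{i=1}^nG_i^*w_i=0.
\end{equation}
The solutions of \eqref{eq:prob} are then exactly the first components of
the points of
\begin{equation}\label{eq:S}
\Sol:=\{p\mid w_i\in T_i(G_iz),\ i=1,\dots,n\}.
\end{equation}
At an iterate $p^k$, a PS algorithm computes one pair $(x_i^k,y_i^k)$ for
each block $i$. These pairs define a half-space containing $\Sol$, and
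$p^{k+1}$ is a relaxed projection of $p^k$ onto it.

\head{The difficulty caused by Newton steps.}
A Newton stepsize is coupled to the point $x_i^k$ that it produces, and it
is small when $x_i^k$ is far from $G_iz^k$. The proof in \cite{alves} handles
this with a chain of bounds: first on the iterates, then on the $x_i^k$, on
the stepsizes from below, on the $y_i^k$, and on the gradients of the
separators. The depth of the cut is estimated separately for Newton and
first-order blocks. Weak cluster points are then identified through the
orthogonal projections onto the graph of $(G_1,\dots,G_{n-1})$ and onto its
complement.

\head{Main contributions of this work.}
Let $r_k:=\max_i\norm{G_iz^k-x_i^k}$. Our proof differs in three respects.
\begin{enumerate}
\item The identity \eqref{eq:id} reduces the two stepsize rules of the
algorithm to a single condition. The Cauchy--Schwarz inequality then gives
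the depth of the cut for all blocks at once. This replaces
\cite[Lemma 4.4 and Proposition 4.5]{alves}.
\item Up to constant factors, the separator has value at least $r_k^2$ at
$p^k$ and gradient of norm at most $r_k(1+r_k)$. Hence $r_k/(1+r_k)$ is
square summable, and $r_k\to0$. The chain of bounds in
\cite[Lemmas 2.4, 4.3 and 4.6(a)]{alves} is no longer needed.
\item Cluster points are identified in the single line \eqref{eq:limit}, by
testing against one point in the graph of each $T_i$. This replaces
\cite[Lemma 2.2]{alves} and most of the proof of \cite[Theorem 4.7]{alves}.
\end{enumerate}
From monotone operator theory we quote only the two textbook facts that are
already needed to define the resolvents in the algorithm.

\head{Projective splitting algorithms and their analysis.}
PS is due to Eckstein and Svaiter \cite{es08,es09}, and linear compositions
were added in \cite{acs}. Forward steps in the manner of \cite{tseng,bd}
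were brought into PS in \cite{je22,saddle}. The Newton step and its
two-sided stepsize test follow Monteiro and Svaiter \cite{ms}.

The argument closest to item 2 is that of Johnstone and Eckstein
\cite[Lemmas 5--8]{je19}. They compare the value and the gradient of the
separator with the residuals, for first-order steps whose stepsizes are
assumed to be bounded away from zero. We take this idea from them; see also
\cite[Proposition 7]{gis}. What we add is the identity \eqref{eq:id} and the
observation that Newton steps cost only the harmless factor $1+r_k$.
Proposition \ref{pr:block}(a) is a known estimate
(\cite[Theorem 1]{gis}, \cite[Lemma 4.1]{alves}), which we prove again.
Item 3 is a direct form of a classical closedness argument \cite{bcp},
versions of which were applied to PS in \cite{bau,acs}. The uniqueness of
the cluster point is Opial's argument \cite{opial}.

We know of no proof of the full theorem other than the one in \cite{alves}.
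Without Newton steps, short proofs come from viewing PS as a nonlinear
forward-backward or warped proximal method \cite{gis,warped,bui}. The
theorem in \cite{gis} requires strongly monotone, Lipschitz continuous
kernels. The natural kernel of a Newton step need have neither property: for
$D(x)=x|x|$ on $\R$, linearized at $0$, it is $x\mapsto x/\rho-x|x|$. More
abstract or inexact schemes are studied in \cite{geom,mr,mad}. To apply one
of them, one would still have to control the Newton residuals, and also to
recast the algorithm in terms of a maximal monotone primal-dual operator.
The proof below needs neither kernels nor such an operator.

\head{Organization of the paper.}
Section \ref{sec:pre} collects the basic facts, and Section \ref{sec:alg}
states the assumptions and the algorithm. Section \ref{sec:conv} proves the
main result, Theorem \ref{th:main}. Section \ref{sec:bb}, which that proof
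does not use, recalls why a Newton stepsize can always be found.

\head{General notation.}
The spaces $\HH_0,\dots,\HH_{n-1}$ and $\HH_n:=\HH_0$ are real Hilbert
spaces, and $\wto$ denotes weak convergence. Given $\gamma>0$, we equip
$\HHH:=\HH_0\times\dots\times\HH_{n-1}$ with the inner product
\[
\inner{p}{\tilde p}_\gamma:=\gamma\inner{z}{\tilde z}
+\sum_{i=1}^{n-1}\inner{w_i}{\tilde w_i}
\]
and its norm $\norm{\cdot}_\gamma$. We write $J_M:=(M+I)^{-1}$ for the
resolvent of $M$, and $D_{(q)}(x):=D(q)+D'(q)(x-q)$ for the linearization of
$D$ at $q$. By convention, $1/\infty=0$ and $1/0=\infty$.

\section{Basic results}\label{sec:pre}

We quote two facts about a maximal monotone operator $M$ on a real Hilbert
space $\HH$.
\begin{itemize}
\item[(F1)] $M+I$ is surjective (Minty's theorem, \cite[Theorem 21.1]{bc}).
\item[(F2)] If $F:\HH\to\HH$ is monotone and continuous, then $M+F$ is
maximal monotone \cite[Corollaries 20.28 and 25.5(i)]{bc}.
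\end{itemize}
If $D:\HH\to\HH$ has an $m$-Lipschitz continuous derivative, then
\begin{equation}\label{eq:taylor}
\norm{D(x)-D_{(q)}(x)}
=\Big\|\int_0^1\big[D'(q+t(x-q))-D'(q)\big](x-q)\,dt\Big\|
\le\frac m2\norm{x-q}^2.
\end{equation}
Finally, for $p\in\HHH$ and $x,y\in\HH_1\times\dots\times\HH_n$, put
\begin{equation}\label{eq:Phi}
\Phi(p;x,y):=\sum_{i=1}^n\inner{G_iz-x_i}{y_i-w_i}.
\end{equation}
By \eqref{eq:wn} we have $\sum_{i=1}^n\inner{G_iz}{w_i}=0$. Expanding
\eqref{eq:Phi} and substituting for $w_n$ therefore gives
\begin{equation}\label{eq:affine}
\Phi(p;x,y)=\sum_{i=1}^n\inner{z}{G_i^*y_i}
+\sum_{i=1}^{n-1}\inner{w_i}{x_i-G_ix_n}-\sum_{i=1}^n\inner{x_i}{y_i}.
\end{equation}
In particular, $\Phi(\cdot\,;x,y)$ is affine and weakly continuous.

\section{The problem and the main algorithm}\label{sec:alg}

The assumptions are those of \cite{alves}. For $i=1,\dots,n$:
\begin{itemize}
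\item[(A1)] $G_i:\HH_0\to\HH_i$ is linear and bounded, and $G_n=I$.
\item[(A2)] $A_i:\HH_i\tos\HH_i$ is maximal monotone.
\item[(A3)] $B_i:\HH_i\to\HH_i$ is monotone and has Lipschitz constant
$\ell_i\in[0,\infty)$.
\item[(A4)] $C_i:\HH_i\to\HH_i$ satisfies
$\inner{x-x'}{C_i(x)-C_i(x')}\ge\beta_i\norm{C_i(x)-C_i(x')}^2$ for all
$x,x'$, where $\beta_i\in(0,\infty]$. The case $\beta_i=\infty$ means that
$C_i$ is constant.
\item[(A5)] $D_i:\HH_i\to\HH_i$ is monotone and differentiable, and $D_i'$
has Lipschitz constant $m_i\in[0,\infty)$.
\item[(A6)] Problem \eqref{eq:prob} has a solution; equivalently,
$\Sol\ne\emptyset$.
\item[(A7)] $D_i=0$ unless $i$ belongs to $\ID:=\{j\mid m_j>0\}$.
\item[(A8)] If $i\notin\ID$, the stepsizes chosen below satisfy, for
constants $\underline\rho_i$ and $\overline\rho_i$,
\[
0<\underline\rho_i\le\rho_i^k\le\overline\rho_i
<\Big(\ell_i+\frac1{4\beta_i}\Big)^{-1}.
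\]
\end{itemize}
Since $B_i+C_i+D_i$ is monotone and continuous, $T_i$ is maximal monotone by
(F2).

\begin{algorithm}[{\cite[Algorithm 2]{alves}}]\label{alg}
Fix $p^0\in\HHH$, $\gamma>0$, $\hat\delta>0$,
$0<\underline\tau<\overline\tau<2$ and
$0<\underline\theta<\overline\theta\le2$. Given
$p^k=(z^k,w_1^k,\dots,w_{n-1}^k)$, with $w_n^k$ as in \eqref{eq:wn}, proceed
as follows.

\smallskip\noindent\emph{Step 1.} For each $i=1,\dots,n$, write $q=G_iz^k$.
If $w_i^k\in T_i(q)$, set $(x_i^k,y_i^k)=(q,w_i^k)$ and call block $i$
\emph{idle} at iteration $k$. Otherwise set
\begin{align}
x_i^k&=J_{\rho_i^k(A_i+D_{i\,(q)})}
\big(q+\rho_i^kw_i^k-\rho_i^k(B_i+C_i)(q)\big),\label{eq:x}\\
y_i^k&=w_i^k+\frac{q-x_i^k}{\rho_i^k}+\big[B_i(x_i^k)-B_i(q)\big]
+\big[D_i(x_i^k)-D_{i\,(q)}(x_i^k)\big].\label{eq:y}
\end{align}
Here $\rho_i^k>0$ obeys (A8) if $i\notin\ID$. If $i\in\ID$, it is chosen so
that
\begin{equation}\label{eq:test}
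\underline\theta\le4\ell_i^2(\rho_i^k)^2+(\beta_i^{-1}+\hat\delta)\rho_i^k
+\big(m_i\rho_i^k\norm{x_i^k-q}\big)^2\le\overline\theta.
\end{equation}

\noindent\emph{Step 2.} Set $v^k=\sum_{i=1}^nG_i^*y_i^k$,
$u_i^k=x_i^k-G_ix_n^k$, $g^k=(\gamma^{-1}v^k,u_1^k,\dots,u_{n-1}^k)$ and
\[
\varphi_k=\inner{z^k}{v^k}+\sum_{i=1}^{n-1}\inner{w_i^k}{u_i^k}
-\sum_{i=1}^n\Big[\inner{x_i^k}{y_i^k}
+\frac{\norm{x_i^k-G_iz^k}^2}{4\beta_i}\Big].
\]

\noindent\emph{Step 3.} If $\varphi_k\le0$, set $p^{k+1}=p^k$. Otherwise
choose $\tau_k\in[\underline\tau,\overline\tau]$ and set
\[
p^{k+1}=p^k-\tau_k\frac{\varphi_k}{\norm{g^k}_\gamma^2}\,g^k.
\]
\end{algorithm}

\noindent Three remarks relate this statement to the one in \cite{alves}.
\begin{itemize}
\item[(i)] There, \eqref{eq:x} and \eqref{eq:y} are written out a second
time for $D_i=0$, and Step 3 is written in components, with
$\pi_k=\norm{g^k}_\gamma^2$. Idle blocks are given a nominal stepsize, which
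does not affect the iterates. The only change in the parameters is that we
also allow $\overline\theta=2$.
\item[(ii)] The resolvent in \eqref{eq:x} is everywhere defined, by (F1) and
(F2). Indeed, $D_{i\,(q)}$ is monotone because
$\inner{h}{D_i'(q)h}=\lim_{t\downarrow0}t^{-1}\inner{h}{D_i(q+th)-D_i(q)}\ge0$.
\item[(iii)] In \cite{alves}, condition \eqref{eq:test} is achieved by
bisection (see Section \ref{sec:bb}). The analysis below applies however it
is achieved.
\end{itemize}

\section{Convergence analysis of Algorithm \ref{alg}}\label{sec:conv}

Throughout this section (A1)--(A8) hold, and we write
\[
d_i^k:=G_iz^k-x_i^k,\qquad e_i^k:=y_i^k-w_i^k,\qquad
\varepsilon_i^k:=\frac{\norm{d_i^k}^2}{4\beta_i}.
\]
In the next two proofs, $i$ and $k$ are fixed and omitted. We first show
that the two stepsize rules lead to the same condition.

\begin{lemma}\label{lm:step}
For each $i$ there are $\delta_i,\eta_i>0$ such that, at every iteration $k$
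at which block $i$ is not idle,
\begin{equation}\label{eq:step}
\eta_i\le\rho_i^k\mu_i^k\le1,\qquad\text{where}\quad
\mu_i^k:=\ell_i+\frac{m_i}2\norm{d_i^k}+\frac1{4\beta_i}+\delta_i.
\end{equation}
\end{lemma}

\begin{proof}
If $i\notin\ID$, take $\delta=1/\overline\rho-\ell-1/(4\beta)$ and
$\eta=\underline\rho/\overline\rho$. Then $\mu=1/\overline\rho$, and the
claim is (A8).

If $i\in\ID$, take $\delta=\hat\delta/4$ and $\eta=\underline\theta/4$. Put
$s=\rho\ell$ and $t=\rho m\norm d/2$, and let $\theta$ be the middle term of
\eqref{eq:test}. Then $\theta/4=s^2+t^2+\rho/(4\beta)+\rho\delta$, so
\begin{equation}\label{eq:id}
\rho\mu=\frac\theta4+s(1-s)+t(1-t).
\end{equation}
The right-hand side is at most $\frac12+\frac14+\frac14=1$. Hence
$0\le s,t\le\rho\mu\le1$, and \eqref{eq:id} now gives
$\rho\mu\ge\theta/4\ge\eta$.
\end{proof}

\begin{proposition}\label{pr:block}
There is $K>0$ such that, for all $i$ and $k$,
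\begin{itemize}
\item[\emph{(a)}] $\inner{x_i^k-a}{b-y_i^k}\le\varepsilon_i^k$ whenever
$b\in T_i(a)$;
\item[\emph{(b)}]
$\inner{d_i^k}{e_i^k}-\varepsilon_i^k\ge\delta_i\norm{d_i^k}^2$ and
$\norm{e_i^k}\le K\norm{d_i^k}\,(1+\norm{d_i^k})$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $q=G_iz^k=x+d$. We have $y-C(q)\in(A+B+D)(x)$: this is the
definition of an idle block, and otherwise it follows from \eqref{eq:x} and
\eqref{eq:y}. Also $b-C(a)\in(A+B+D)(a)$. With $c=C(q)-C(a)$, the
monotonicity of $A+B+D$ gives
\[
\inner{x-a}{b-y}\le\inner{a-x}{c}=\inner dc-\inner{q-a}{c}.
\]
If $\beta=\infty$, then $c=0$ and we are done. Otherwise (A4) bounds the
right-hand side by $\norm d\norm c-\beta\norm c^2\le\varepsilon$.

(b) For an idle block, $d=e=0$. Otherwise \eqref{eq:y}, (A3) and
\eqref{eq:taylor} give
$\norm{e-d/\rho}\le(\ell+\frac m2\norm d)\norm d$. By the Cauchy--Schwarz
and triangle inequalities and \eqref{eq:step},
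\[
\inner de-\varepsilon\ge\Big(\frac1\rho-\mu+\delta\Big)\norm d^2
\ge\delta\norm d^2,\qquad
\norm e\le\Big(\frac1\rho+\mu\Big)\norm d
\le\Big(\frac1\eta+1\Big)\mu\norm d.
\]
It remains to note that $\mu$ is an affine function of $\norm d$ whose
coefficients do not depend on $k$.
\end{proof}

\begin{theorem}[Weak convergence of Algorithm \ref{alg}]\label{th:main}
Under \emph{(A1)--(A8)}, the sequence $(p^k)$ generated by Algorithm
\ref{alg} converges weakly to a point
$\bar p=(\bar z,\bar w_1,\dots,\bar w_{n-1})\in\Sol$. With
$\bar w_n:=-\sum_{i=1}^{n-1}G_i^*\bar w_i$, we have $z^k\wto\bar z$ and
\[
\bar w_i\in T_i(G_i\bar z),\qquad w_i^k\wto\bar w_i,\qquad
x_i^k\wto G_i\bar z,\qquad y_i^k\wto\bar w_i\qquad(i=1,\dots,n).
\]
\end{theorem}

\begin{proof}
\emph{The residuals vanish.} Let $r_k:=\max_i\norm{d_i^k}$. By
\eqref{eq:affine}, \eqref{eq:Phi} and \eqref{eq:wn},
\begin{gather*}
\varphi_k=\Phi(p^k;x^k,y^k)-\sum_{i=1}^n\varepsilon_i^k
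=\sum_{i=1}^n\big[\inner{d_i^k}{e_i^k}-\varepsilon_i^k\big],\\
v^k=\sum_{i=1}^nG_i^*e_i^k,\qquad u_i^k=G_id_n^k-d_i^k.
\end{gather*}
Thus Proposition \ref{pr:block}(b) gives, with $\delta_*:=\min_i\delta_i$
and some $L>0$ independent of $k$,
\begin{equation}\label{eq:two}
\varphi_k\ge\delta_*r_k^2,\qquad\norm{g^k}_\gamma\le Lr_k(1+r_k).
\end{equation}
Let $p\in\Sol$. Proposition \ref{pr:block}(a) with $(a,b)=(G_iz,w_i)$ yields
$\Phi(p;x^k,y^k)\le\sum_i\varepsilon_i^k$. Hence, by \eqref{eq:affine},
\[
\inner{g^k}{p^k-p}_\gamma=\Phi(p^k;x^k,y^k)-\Phi(p;x^k,y^k)\ge\varphi_k.
\]
If $\varphi_k>0$, it follows that $g^k\ne0$, so Step 3 is well defined.
Expanding the square then gives
\[
\norm{p^{k+1}-p}_\gamma^2\le\norm{p^k-p}_\gamma^2
-\tau_k(2-\tau_k)\frac{\varphi_k^2}{\norm{g^k}_\gamma^2}.
\]
By \eqref{eq:two}, with
$\kappa:=\underline\tau(2-\overline\tau)\delta_*^2/L^2$, we obtain
\begin{equation}\label{eq:fejer}
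\norm{p^{k+1}-p}_\gamma^2\le\norm{p^k-p}_\gamma^2
-\kappa\Big(\frac{r_k}{1+r_k}\Big)^2.
\end{equation}
If $\varphi_k\le0$, then $r_k=0$ by \eqref{eq:two} and $p^{k+1}=p^k$, so
\eqref{eq:fejer} holds as well. Consequently $\norm{p^k-p}_\gamma$ converges
for every $p\in\Sol$. Since $\Sol\neq\emptyset$, the sequence $(p^k)$ is
bounded and $r_k/(1+r_k)\to0$. Therefore $r_k\to0$ and, by Proposition
\ref{pr:block}(b),
\begin{equation}\label{eq:res}
G_iz^k-x_i^k\to0,\qquad y_i^k-w_i^k\to0\qquad(i=1,\dots,n).
\end{equation}

\emph{Weak cluster points lie in $\Sol$.} Suppose $p^{k_j}\wto\bar p$. By
(F1), there are $a_i$ and $b_i\in T_i(a_i)$ with
$a_i+b_i=G_i\bar z+\bar w_i$, that is, $b_i-\bar w_i=G_i\bar z-a_i$. Then
\begin{equation}\label{eq:limit}
\sum_{i=1}^n\norm{G_i\bar z-a_i}^2=\Phi(\bar p;a,b)
=\lim_j\Phi(p^{k_j};a,b)
=\lim_j\sum_{i=1}^n\inner{x_i^{k_j}-a_i}{b_i-y_i^{k_j}}\le0.
\end{equation}
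The second equality is the weak continuity of $\Phi(\cdot\,;a,b)$. The third
follows from \eqref{eq:Phi}, \eqref{eq:res} and the boundedness of $(p^k)$.
The inequality follows from Proposition \ref{pr:block}(a), since
$\varepsilon_i^k\to0$. Hence $a_i=G_i\bar z$ and $b_i=\bar w_i$ for all $i$,
and so $\bar p\in\Sol$.

\smallskip
\emph{Conclusion.} Let $\bar p$ and $\tilde p$ be weak limits of
subsequences of $(p^k)$. Both lie in $\Sol$, so
$\norm{p^k-\bar p}_\gamma^2-\norm{p^k-\tilde p}_\gamma^2$ converges, and
hence so does $\inner{p^k}{\bar p-\tilde p}_\gamma$. Comparing its limits
along the two subsequences gives $\norm{\bar p-\tilde p}_\gamma^2=0$. As
$(p^k)$ is bounded, it converges weakly to a point $\bar p\in\Sol$. Bounded
linear maps are weakly continuous, so $G_iz^k\wto G_i\bar z$ and
$w_i^k\wto\bar w_i$ for $i=1,\dots,n$. The limits of $(x_i^k)$ and $(y_i^k)$
now follow from \eqref{eq:res}.
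\end{proof}

The proof gives slightly more. Summing \eqref{eq:fejer}, and using
$r_k\to0$ and Proposition \ref{pr:block}(b), we find that both residuals in
\eqref{eq:res} are square summable.

\section{Bracketing/bisection procedure}\label{sec:bb}

For completeness we check that \eqref{eq:test} can be met after finitely
many trials. The argument is that of \cite[Section 4]{ms} and
\cite[Section 5]{alves}, and we claim no novelty for it.

Fix $k$ and $i\in\ID$, and omit them. Let $x(\rho)$ be the point
\eqref{eq:x} for the stepsize $\rho$, let $d(\rho)=q-x(\rho)$, and let
$\psi(\rho)\ge\hat\delta\rho>0$ be the middle term of \eqref{eq:test}. The
procedure tries some $\rho_0>0$. If $\psi(\rho_0)<\underline\theta$, it
forms the bracket $[\rho_0,\rho_0\overline\theta/\psi(\rho_0)]$. If
$\psi(\rho_0)>\overline\theta$, it forms
$[\rho_0\underline\theta/\psi(\rho_0),\rho_0]$. It then repeatedly tries the
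geometric mean $\rho$ of the endpoints. A rejected $\rho$ replaces the left
endpoint if $\psi(\rho)<\underline\theta$, and the right one if
$\psi(\rho)>\overline\theta$.

\begin{proposition}
The procedure finds a stepsize satisfying \eqref{eq:test} after finitely
many trials.
\end{proposition}

\begin{proof}
The operator $M=A+D_{(q)}+(B+C)(q)-w$ is monotone, and
$d(\rho)/\rho\in M(x(\rho))$. For $\lambda\ge1$, the Cauchy--Schwarz
inequality and monotonicity give
\[
\big(\norm{d(\lambda\rho)}-\norm{d(\rho)}\big)
\big(\norm{d(\lambda\rho)}-\lambda\norm{d(\rho)}\big)
\le\inner{d(\lambda\rho)-d(\rho)}{d(\lambda\rho)-\lambda d(\rho)}\le0.
\]
Thus $\norm{d(\rho)}\le\norm{d(\lambda\rho)}\le\lambda\norm{d(\rho)}$, and
$\lambda\psi(\rho)\le\psi(\lambda\rho)\le\lambda^4\psi(\rho)$. It follows
that $\psi$ is a continuous increasing bijection of $(0,\infty)$, so the
admissible stepsizes form an interval of positive length. The inequality
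$\lambda\psi(\rho)\le\psi(\lambda\rho)$ shows that the first bracket
contains this interval. Each rejection preserves the inclusion and halves
the logarithmic length of the bracket, so only finitely many rejections can
occur.
\end{proof}

\end{document}
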